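# On Efficiently Learning Ising Models under Huber's Contamination Model at Every Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider estimating the interactions of an Ising model on $p$ nodes when an $\epsilon$ fraction of the samples comes from an arbitrary distribution. For models of bounded width and unrestricted degree, known polynomial-time estimators have error of order $\sqrt\epsilon$, and errors close to $\epsilon$ were known only at high temperature. We remove the restriction on the temperature. For every even $t$, we estimate each row of the interaction matrix to Euclidean error $O(\epsilon+\epsilon^{1-1/t}/\sqrt t)$ from $\epsilon^{-O(t)}\log p$ samples in time $(p/\epsilon)^{O(t)}$. The constant in the error depends only on the width. Every exponent of $\epsilon$ below one is therefore attainable in polynomial time, and the optimal error $O(\epsilon)$ in quasi-polynomial time. The estimator also works when only part of the system is observed, and in that setting we show that this trade-off is optimal for statistical query algorithms. The main tool is a coupling of any bounded-width Ising model with independent random signs. The coupling survives contamination, and a substitute for it can be computed from the data without knowing the model.

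## 1 Introduction

The Ising model is the basic graphical model for binary data. With clean samples, the difficulty of learning it has little to do with its phase diagram. If the total interaction at each node (the *width*) is bounded, simple convex programs recover the interactions from a number of samples logarithmic in the number of nodes [19, 31, 33]. This remains true at low temperature, where correlations do not decay.

Real samples are often corrupted. In Huber's contamination model the data are drawn from

$$\mathbb P_\epsilon=(1-\epsilon)\mathbb P^\star+\epsilon Q, \tag{1}$$

where $\mathbb P^\star$ is the distribution of interest and $Q$ is arbitrary. One wants an error that is nearly linear in $\epsilon$ and does not grow with the size or the degree of the graph.

Prasad, Srinivasan, Balakrishnan and Ravikumar [27] obtained such a guarantee for width below one. They estimate every row of the interaction matrix to Euclidean error $O(\epsilon\sqrt{\log(1/\epsilon)})$ by exhaustive search over sparse vectors. They asked what happens at low temperature, and whether an efficient algorithm can improve on $\sqrt\epsilon$. This paper addresses the two questions together.

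### 1.1 Related Work

Efficient learning of Ising models from clean samples without correlation decay goes back to Bresler [3]. See [19, 31, 33] for bounded width and [5, 7, 14] for recent extensions. Lindgren et al. [22] showed that the algorithm of [19] tolerates contamination, with error of order $\sqrt\epsilon$. At low temperature, [27] proves an information-theoretic bound of order $\min\{\sqrt\epsilon,\epsilon\sqrt d\}$ for maximum degree $d$.

The closest algorithmic result is due to Diakonikolas, Kane, Stewart and Sun [11]. Under Dobrushin's high temperature condition, they reach error $O(\epsilon\log(1/\epsilon))$ in polynomial time from $\widetilde O(p^2/\epsilon^2)$ samples. Their error is in the stronger Frobenius norm, and their adversary may also delete mass. Their method needs concentration of the sufficient statistics and an efficient sampler, neither of which is available at low temperature in general.

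Errors of the form $\epsilon^{1-O(1/t)}$ are familiar from sum-of-squares algorithms for means [9, 15, 20] and for regression [2, 8, 18, 23]. These assume upper bounds on the moments of linear forms in the data. For sparse logistic regression, [24] obtains a contamination error proportional to $\epsilon\sqrt d$, up to logarithms. The required moment bounds fail for Ising models at low temperature. A unit linear form can have variance of order $p$, and a rare phase can make its kurtosis arbitrarily large. Novikov, Steurer and Tiegel [25] avoid moment assumptions for symmetric product and elliptical location models by using bounded scores, and reach error $O(\epsilon)$ in quasi-polynomial time in the product case.

**Contributions.** Write

$$\psi_t(\epsilon)=\epsilon+\frac{\epsilon^{1-1/t}}{\sqrt t}.$$

1. Every Ising model $X$ of width $\omega$ can be coupled with a uniform sign vector $\zeta$ so that $\mathbb E[X\mid\zeta]=\mathbb E[X]+\kappa\zeta$, where $\kappa>0$ depends only on $\omega$ (Theorem 1).
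2. We give an estimator with row-wise error $e^{O(\omega)}\psi_t(\epsilon)$ for all graphs and all temperatures. It uses $\epsilon^{-O(t)}\log p$ samples and $(p/\epsilon)^{O(t)}$ time (Theorem 3). This is our main result. To our knowledge, no degree-independent error $o(\sqrt\epsilon)$ was previously known in polynomial time for this class.
3. The estimator allows unobserved nodes. In that setting, improving on $\psi_t(\epsilon)$ by more than a constant factor has statistical query complexity $\Omega(p^{t+1})$ (Theorem 4).

### 1.2 Background and Problem Setup

An Ising model on a finite set $V$ is the distribution on $\{\pm1\}^V$ given by

$$\mathbb P_{\theta,h}(x)\propto e^{H(x)},\qquad H(x)=\sum_{i<j}\theta_{ij}x_ix_j+\sum_i h_ix_i ,$$

where $\theta$ is symmetric with zero diagonal. The neighbors of $i$ are the nodes $j$ with $\theta_{ij}\neq0$, and $\theta(i)$ is the $i$th row of $\theta$.

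**Model class.** We assume only that the width is bounded by a known number $\omega\ge1$:

$$|h_i|+\sum_j|\theta_{ij}|\le\omega\quad\text{for all } i\in V.$$

**Observations.** A set $O\subseteq V$ of $p\geq2$ nodes is observed, and $\mathbb P^\star$ is the law of $X_O$ under $\mathbb P_{\theta^\star,h^\star}$. We receive independent samples from (1), with $\epsilon\le1/2$. A node $i\in O$ is *interior* if all its neighbors are in $O$. For such a node,

$$\mathbb E_{\mathbb P^\star}[X_i\mid X_{O\setminus\{i\}}]=\tanh\Big(h_i^\star+\sum_{j\in O}\theta^\star_{ij}X_j\Big). \tag{2}$$

The goal is to estimate $\theta^\star(i)$ in Euclidean norm for every interior $i$. The setting of [27] is $O=V$, where every node is interior.

**Notation.** We write $x_A$ for the restriction of a vector to $A$, and $x^S=\prod_{j\in S}x_j$. A function on the cube has the expansion $q(x)=\sum_S\hat q(S)x^S$. The norm $\|\hat q\|_1=\sum_S|\hat q(S)|$ is submultiplicative. The symbol $\lesssim$ hides universal constants only, and $\delta\in(0,1/2]$ is a failure probability.

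## 2 Sign couplings and information-theoretic bounds

The analysis in [27] starts from sub-Gaussianity, which says that the model fluctuates no more than independent signs do. We use a comparison in the opposite direction, and this one holds at every temperature.

**Definition 1 (Sign coupling).** *A random vector $W\in\{\pm1\}^m$, or its law, has a $\kappa$-sign coupling if it can be defined jointly with a uniform $\zeta\in\{\pm1\}^m$ so that*

$$\mathbb E[W\mid\zeta]=\mathbb E[W]+\kappa\zeta .$$

For example, take any random sign vector and replace each coordinate, independently with probability $\kappa$, by a fresh sign $\zeta_j$. The result has a $\kappa$-sign coupling. Ising models need no added noise.

**Theorem 1.** *Every Ising model of width at most $\omega$ has a $\kappa_\omega$-sign coupling, where*

$$\kappa_\omega=\frac{e^{-2\omega-1}}{2+4\omega}.$$

The proof writes down the conditional law of $X$ given $\zeta$ as a signed measure. Its positivity amounts to the non-vanishing of a partition function with small activities of both signs. Results of that kind are classical [12, 28], and Appendix A gives a short induction for the version we need.

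Sign couplings are useful here because outliers cannot destroy them.

**Lemma 1.** *If $P$ has a $\kappa$-sign coupling, so does every marginal of $P$. For every $Q$ and every $\epsilon\le1/2$, the mixture $(1-\epsilon)P+\epsilon Q$ has a $(\kappa/2)$-sign coupling.*

Theorem 1 also identifies the error that an algorithm should aim for.

**Corollary 1.** *If two Ising models on $V$ have width at most $\omega$ and total variation distance at most $\epsilon$, their interaction matrices satisfy*

$$\|\theta^{(1)}(i)-\theta^{(2)}(i)\|_2\lesssim\omega e^{4\omega}\epsilon\quad\text{for all } i\in V.$$

A single edge of weight $\epsilon$ shows that the dependence on $\epsilon$ is optimal [27, Lemma 1]. The proof uses a first-moment analogue of the variance lower bound of Dagan et al. [6], and treats one direction at a time. The algorithm needs the full strength of Theorem 1, where one coupling serves all directions.

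## 3 Robust Estimators from Sign Couplings

Fix an interior node $i$ and put $m=p-1$. Let $Y=X_i$, let $W_1,\dots,W_m$ be the other observed spins, and let $W=(W_0,W_1,\dots,W_m)$ with $W_0\equiv1$. By (2), estimating $\theta^\star(i)$ is a logistic regression problem with parameter $\beta^\star=(h_i^\star,\theta^\star(i))$, where $\|\beta^\star\|_1\le\omega$.

### 3.1 Population Robust Estimators

We first describe the idea. Ordinary $\ell_1$-constrained logistic regression estimates $\langle\beta^\star,W\rangle$ with mean squared error $O(\epsilon)$. Linearizing the link around this pilot estimate gives a bounded response $\widetilde Y$ with

$$\mathbb E[\widetilde Y\mid W]=\langle\beta^\star,W\rangle+r(W),\qquad \mathbb E|r(W)|=O(\epsilon).$$

Suppose we could draw $\zeta$ given $W$ from a sign coupling of the contaminated law. Then

$$\mathbb E[\widetilde Y\mid\zeta]=\text{constant}+\kappa\langle\beta^\star_{[m]},\zeta\rangle+\mathbb E[r(W)\mid\zeta].$$

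The design is now uniform on the cube, and the misspecification is still $O(\epsilon)$ in $L^1$. By Khintchine's inequality, the best $L^1$ approximation of this function by an affine one recovers $\beta^\star_{[m]}$ to error $O(\epsilon/\kappa)$.

The coupling of Theorem 1 depends on the unknown model. However, the argument works for any sign coupling. The defining conditions are also linear in the conditional moments $\mathbb E[\zeta^S\mid W]$, since they read

$$\mathbb E[\zeta^SW_k]=\kappa\,\mathbb I\{S=\{k\}\}\qquad\text{for }\emptyset\ne S\subseteq[m],\ 0\le k\le m. \tag{3}$$

We can therefore search for these moments directly, keeping only those with $|S|\le t$.

### 3.2 Empirical Robust Estimators

For even $t\ge2$, let $\mathcal M_t$ be the set of vectors $z=(z_S)_{S\subseteq[m],\,|S|\le t}$ such that $z_\emptyset=1$ and the matrix $(z_{S\triangle S'})_{|S|,|S'|\le t/2}$ is positive semidefinite. This is the usual degree-$t$ sum-of-squares relaxation of the moments of a distribution on the cube. Set

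$$\eta=\sqrt{\frac{2\log(8p^{t+2}/\delta)}{n}},\qquad B=3e^{2\omega}. \tag{4}$$

---

**Algorithm 1** Regression through an approximate sign coupling

**Require:** samples $(W^{(a)},Y^{(a)})_{a=1}^{2n}$ and parameters $\omega,\kappa,t,\delta$.

1. Using the last $n$ samples, minimize the average of $\log\cosh\langle\beta,W\rangle-Y\langle\beta,W\rangle$ over $\|\beta\|_1\le\omega$, to additive accuracy $\eta$. Call the result $\beta^0$.

2. Using only the covariates $W^{(1)},\dots,W^{(n)}$, find $z^{(1)},\dots,z^{(n)}\in\mathcal M_t$ that minimize, to additive accuracy $\eta$,
$$\max_{1\le|S|\le t,\ 0\le k\le m}\Big|\frac1n\sum_{a=1}^n z^{(a)}_SW^{(a)}_k-\kappa\,\mathbb I\{S=\{k\}\}\Big|. \tag{5}$$

3. For $a\le n$, put $u_a=\langle\beta^0,W^{(a)}\rangle$ and $\widetilde Y^{(a)}=u_a+(Y^{(a)}-\tanh u_a)\cosh^2u_a$.

4. Minimize $\frac1n\sum_{a\le n}|r_a|$ over $\|\beta\|_1\le\omega$ and $r\in[-B,B]^n$, subject to
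$$\Big|\frac1n\sum_{a=1}^n z_S^{(a)}\big(\widetilde Y^{(a)}-\langle\beta,W^{(a)}\rangle-r_a\big)\Big|\le B\eta\qquad\text{for }1\le|S|\le t. \tag{6}$$

5. **Return** the component $\widehat\beta$ of a minimizer $(\widehat\beta,\widehat r)$, or $0$ if the program is infeasible.

---

Step 2 is a semidefinite program and Step 4 is a linear program. The set $\mathcal M_t$ is bounded and contains a ball of radius $p^{-O(t)}$ around the moments of the uniform distribution. The ellipsoid method therefore gives a total running time of $\mathrm{poly}(n,p^t,\omega)$. The algorithm does not need to know $\epsilon$.

Choosing weights from the covariates by convex optimization is an idea from debiased high-dimensional inference [1, 16], and (6) has the form of the Dantzig selector [4]. Here the weights are required to imitate the moments of independent signs. This requirement limits the influence of the outliers.

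**Theorem 2 (Robust sparse logistic regression).** *Suppose that the samples are independent copies of $(W,Y)$, that $W_{[m]}$ has a $\kappa$-sign coupling, and that*

$$\mathbb E\big|\,\mathbb E[Y\mid W]-\tanh\langle\beta^\star,W\rangle\big|\le2\epsilon\quad\text{for some }\beta^\star\text{ with }\|\beta^\star\|_1\le\omega. \tag{7}$$

*With probability at least $1-\delta/p$, the following hold.*

*(a) If $\eta\le\epsilon^{t+1}$, then*
$$\|\widehat\beta_{[m]}-\beta^\star_{[m]}\|_2\lesssim \kappa^{-1}\omega e^{4\omega}\,\psi_t(\epsilon).$$

*(b) Suppose that $\beta^\star_{[m]}$ has at most $d$ nonzero entries and $\eta\le(td)^{-t/2}$. Let $\check\beta$ keep the $d$ entries of $\widehat\beta_{[m]}$ that are largest in absolute value. Then*
$$\|\check\beta-\beta^\star_{[m]}\|_2\lesssim\kappa^{-1}\omega e^{4\omega}\big(\psi_t(\epsilon)+\eta\sqrt d\big).$$

For an Ising model, we run Algorithm 1 at each node with $\kappa=\kappa_\omega/2$ and set $\widehat\theta(i)=\widehat\beta_{[m]}$.

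**Theorem 3 (Guarantees at every temperature).** *Consider any Ising model of width at most $\omega$, any even $t\ge2$, and $2n$ samples from (1). The estimator runs in time $\mathrm{poly}(n,p^t,\omega)$. With probability at least $1-\delta$, the following hold for all interior nodes $i$.*

*(a) If $n\ge2\epsilon^{-2t-2}\log(8p^{t+2}/\delta)$, then, whatever the graph,*

$$\|\widehat\theta(i)-\theta^\star(i)\|_2\lesssim\omega^2e^{6\omega}\Big(\epsilon+\frac{\epsilon^{1-1/t}}{\sqrt t}\Big).$$

*(b) If the degrees are at most $d$ and $n\ge2(td)^t\log(8p^{t+2}/\delta)$, then the vector $\check\theta(i)$ formed by the $d$ largest entries of $\widehat\theta(i)$ in absolute value satisfies*

$$\|\check\theta(i)-\theta^\star(i)\|_2\lesssim\omega^2e^{6\omega}\Big(\epsilon+\frac{\epsilon^{1-1/t}}{\sqrt t}+\sqrt{\frac{t\,d\log(p/\delta)}{n}}\Big).$$

**Remarks.** For fixed width, $t=4$ already gives error $O(\epsilon^{3/4})$. For any fixed $\alpha>0$, a constant $t$ gives error $O(\epsilon^{1-\alpha})$ in polynomial time from $\mathrm{poly}(1/\epsilon)\log p$ samples. Once $t^{t/2}\ge1/\epsilon$, we have $\psi_t(\epsilon)\le2\epsilon$. The optimal error $O(\epsilon)$ is thus reached at

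$$t=O\Big(\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\Big).$$

This improves the dependence on $\epsilon$ proved for the exhaustive search in [27], even at high temperature. Part (b) retains the sampling error $\sqrt{d\log p/n}$ of [27] for fixed $t$, once $n$ exceeds a threshold that does not depend on $\epsilon$.

**Corollary 2 (Neighborhood recovery).** *In the setting of Theorem 3(a), suppose that every edge has $|\theta^\star_{ij}|\ge\lambda$. With probability at least $1-\delta$, for every interior $i$, the set $\{j:|\widehat\theta(i)_j|>\lambda/2\}$ differs from the neighborhood of $i$ in at most $e^{O(\omega)}\psi_t(\epsilon)^2/\lambda^2$ nodes.*

Indeed, each mistake contributes at least $\lambda^2/4$ to the squared error.

To see what this gains, take degree $d$ and weights of order $1/d$. Once $d\gg1/\epsilon$, the adversary can conceal any single edge. Entrywise guarantees then say nothing, and neither does a row-wise error of $\sqrt\epsilon$. Corollary 2 still recovers 99% of every neighborhood, in polynomial time for $d$ up to order $\epsilon^{-2+2/t}$ and in quasi-polynomial time up to order $\epsilon^{-2}$. No estimator can go further, because a star with $d$ edges of weight $1/d$ is within total variation distance $O(d^{-1/2})$ of the uniform distribution.

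## 4 Computational bounds for the ε-contamination model

A statistical query algorithm [17] accesses $\mathbb P_\epsilon$ by adaptively choosing functions $\phi:\{\pm1\}^p\to[-1,1]$. For each, it receives $\mathbb E_{\mathbb P_\epsilon}\phi$ up to an adversarial error of at most $\tau\in(0,1]$. The tolerance $\tau$ corresponds to a sample size of about $\tau^{-2}$.

**Theorem 4.** *There is a universal $c>0$ with the following property. Fix an even $t\ge2$ and $\epsilon\in(0,1/2]$, and let $p$ be sufficiently large. Suppose that a statistical query algorithm makes $N$ queries of tolerance $\tau$. Suppose also that it estimates $\theta^\star(i)$ to error $c\,\psi_t(\epsilon)$ with probability at least $2/3$, for every $Q$ and every Ising model of width at most $3$ with $p$ observed nodes in which $i$ is interior. Then*

$$N/\tau^2\ge c_{\epsilon,t}\,p^{t+1},$$

*where $c_{\epsilon,t}>0$ does not depend on $p$.*

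**Remarks.** Theorems 3 and 4 have the same error $\psi_t(\epsilon)$ up to a universal constant, including the factor $t^{-1/2}$. In both, the exponent of $p$ is of order $t$. In particular, for this class no statistical query algorithm of complexity $f(\epsilon)p^{O(1)}$ attains error $\epsilon\,\mathrm{polylog}(1/\epsilon)$.

The proof follows the moment-matching method of [9, 10]. To realize the hard distributions at bounded width, we combine the universality of Boltzmann machines [21] with the use of low-temperature phases as spins, as in [29]. The number of unobserved nodes in the construction depends on $\tau$.

## 5 Discussion and Future Work

Bounded width is enough for efficient and nearly optimal row-wise estimation under Huber contamination, just as it is enough for efficient learning from clean data. Three questions remain.

**Fully observed models.** Theorem 3 covers fully observed models, but Theorem 4 uses unobserved nodes. We do not know whether full observation permits error $\epsilon\,\mathrm{polylog}(1/\epsilon)$ at every temperature in time $(p/\epsilon)^{O(1)}$. A statistical query algorithm achieving this would have to use the absence of unobserved nodes.

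**Sample size and width.** We have not shown that the powers $\epsilon^{-2t-2}$ and $d^t$, or the factor $e^{6\omega}$, are necessary.

**Stronger adversaries.** Lemma 1 uses the fact that the adversary only adds mass. The analysis of Step 2 uses independence of the samples. Our theorems therefore do not cover an adversary who inspects the sample and then replaces part of it.

## A Proofs of Results in Section 2

For $y\in[-1,1]^V$ and $F\subseteq V$, let $y^{\oplus F}$ be $y$ with the coordinates in $F$ negated. We regard $H$ as a polynomial on $[-1,1]^V$.

### A.1 Positivity of a signed partition function

**Lemma 2.** *Let $H$ have width at most $\omega$, and let $\alpha\in\mathbb R^V$ satisfy $|\alpha_j|\le\kappa_\omega$ for all $j$. For every $U\subseteq V$ and $y\in[-1,1]^V$,*

$$Z_U(y):=\sum_{F\subseteq U}\alpha^Fe^{H(y^{\oplus F})}>0 .$$

*Proof.* We use induction on $|U|$ to prove positivity together with the bound

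$$Z_U(y^{\oplus\{j\}})\le e^{2\omega+1}Z_U(y)\qquad\text{for all } j\notin U\text{ and }y\in[-1,1]^V. \tag{8}$$

Assume both statements for all proper subsets of $U$. For $k\in U$, split the sum according to whether $k\in F$. This gives

$$Z_U(y)=Z_{U\setminus\{k\}}(y)\,(1+R_k),\qquad R_k=\alpha_k\frac{Z_{U\setminus\{k\}}(y^{\oplus\{k\}})}{Z_{U\setminus\{k\}}(y)} .$$

By the induction hypothesis, $|R_k|\le\kappa_\omega e^{2\omega+1}=1/(2+4\omega)$. Hence $Z_U(y)>0$. For $U=\emptyset$, positivity is immediate.

The same splitting shows, for $k\in U$, that

$$\sum_{F\subseteq U}\alpha^Fe^{H(y^{\oplus F})}(y^{\oplus F})_k=y_k\,Z_{U\setminus\{k\}}(y)\,(1-R_k).$$

For $j\notin U$ we therefore have

$$\frac{\partial}{\partial y_j}\log Z_U(y)=h_j+\sum_{k\notin U}\theta_{jk}y_k+\sum_{k\in U}\theta_{jk}y_k\frac{1-R_k}{1+R_k}.$$

The absolute value of the right side is at most $\omega\frac{3+4\omega}{1+4\omega}\le\omega+\frac12$. Integrating from $y_j$ to $-y_j$, over a segment of length at most $2$, proves (8). □

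### A.2 Proof of Theorem 1

Let $P$ be the mass function of the model, and put $\kappa=\kappa_\omega$. For $S\subseteq V$, let

$$\bar P_S(x)=2^{-|S|}\sum_{F\subseteq S}P(x^{\oplus F}).$$

This function has total mass one and does not depend on $x_S$. For $\zeta\in\{\pm1\}^V$, define

$$P_\zeta(x)=\sum_{S\subseteq V}\kappa^{|S|}\,\zeta^S\,x^S\,\bar P_S(x).$$

The sum $\sum_xx^S\bar P_S(x)$ vanishes unless $S=\emptyset$. The sum $\sum_xx_kx^S\bar P_S(x)$ vanishes unless $S\subseteq\{k\}$, and it equals $1$ for $S=\{k\}$. Consequently,

$$\sum_xP_\zeta(x)=1,\qquad\sum_xx_kP_\zeta(x)=\mathbb E_P[X_k]+\kappa\zeta_k .$$

Averaging over a uniform $\zeta$ leaves only the term $S=\emptyset$, so $\mathbb E_\zeta P_\zeta=P$.

It remains to show that $P_\zeta(x)\ge0$. Fix $x$ and $\zeta$, and put $a_j=\kappa\zeta_jx_j$. Collecting the coefficient of each $P(x^{\oplus F})$ gives

$$P_\zeta(x)=\sum_{F\subseteq V}P(x^{\oplus F})\prod_{j\in F}\frac{a_j}2\prod_{j\notin F}\Big(1+\frac{a_j}2\Big)=\prod_{j\in V}\Big(1+\frac{a_j}2\Big)\sum_{F\subseteq V}\alpha^FP(x^{\oplus F}),$$

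where $\alpha_j=a_j/(2+a_j)$. Since $|\alpha_j|\le\kappa$, Lemma 2 shows that this is positive. Drawing $\zeta$ uniformly and then $X\sim P_\zeta$ gives the coupling. □

### A.3 Proof of Lemma 1

For the marginal on a set $A$, use the pair $(W_A,\zeta_A)$ and the tower property.

For the mixture, write $(1-\epsilon)P+\epsilon Q=\frac12P+\frac12Q'$, where $Q'=(1-2\epsilon)P+2\epsilon Q$. Draw $\zeta$ uniformly and toss an independent fair coin. On heads, draw $W$ from its conditional law given $\zeta$ in the coupling for $P$. On tails, draw $W\sim Q'$ independently of $\zeta$. Then $\mathbb E[W\mid\zeta]=\mathbb E[W]+\frac\kappa2\zeta$. □

### A.4 Proof of Corollary 1

For $l=1,2$, let $u_l=h^{(l)}_i+\langle\theta^{(l)}(i),X\rangle$, and let $\mathbb E_l$ denote expectation under the $l$th model. The function $\phi=\operatorname{sign}(u_1-u_2)(X_i-\tanh u_2)$ takes values in $[-2,2]$. By (2), $\mathbb E_2\phi=0$ and $\mathbb E_1\phi=\mathbb E_1|\tanh u_1-\tanh u_2|$. Since $\tanh'\ge e^{-2\omega}$ on $[-\omega,\omega]$, it follows that

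$$e^{-2\omega}\,\mathbb E_1|u_1-u_2|\le\mathbb E_1\phi-\mathbb E_2\phi\le4\epsilon .$$

Put $\Delta=\theta^{(1)}(i)-\theta^{(2)}(i)$, and condition on $\zeta$ in the coupling for the first model. Jensen's inequality, the symmetry of $\zeta$ and Khintchine's inequality give

$$\mathbb E_1|u_1-u_2|\ge\mathbb E\big|\mathbb E_1[u_1-u_2]+\kappa_\omega\langle\Delta,\zeta\rangle\big|\ge\kappa_\omega\mathbb E|\langle\Delta,\zeta\rangle|\gtrsim\kappa_\omega\|\Delta\|_2 .$$

Combining the two displays proves the claim. □

## B Proofs of Results in Section 3

We first show that the true parameter is feasible in Step 4 with a small objective value. We then show that every such feasible point is close to the true parameter. Throughout, $K=\omega e^{4\omega}$, and $\mathbb E_n$ denotes the average over $a=1,\dots,n$.

### B.1 The good event

Let $\mu(w)=\mathbb E[Y\mid W=w]$, $u^\star(w)=\langle\beta^\star,w\rangle$ and $u^0(w)=\langle\beta^0,w\rangle$. Define

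$$r^\star=u^0+(\mu-\tanh u^0)\cosh^2u^0-u^\star,\qquad r^\star_a=r^\star(W^{(a)}).$$

Both $|r^\star|$ and $|\widetilde Y^{(a)}|$ are at most $2\omega+2e^{2\omega}\le B$.

**Lemma 3.** *Under the hypotheses of Theorem 2, the following hold with probability at least $1-\delta/p$.*

*(i) At the vectors $z^{(a)}$ found in Step 2, the value of (5) is at most $2\eta$.*

*(ii) The pair $(\beta^\star,(r^\star_a)_{a\le n})$ is feasible in Step 4.*

*(iii) $\mathbb E_n|r^\star_a|\lesssim K(\epsilon+\eta)$.*

*Proof.* Put $\delta_0=e^{-n\eta^2/2}=\delta/(8p^{t+2})$. There are at most $p^t$ sets $S\subseteq[m]$ with $|S|\le t$.

**Part (i).** For each $a$, independently draw $\zeta^{(a)}$ given $W^{(a)}$ from the sign coupling. The vector of monomials $((\zeta^{(a)})^S)_{|S|\le t}$ lies in $\mathcal M_t$. By (3) and Hoeffding's inequality, these vectors make (5) at most $\eta$, except with probability $2p^{t+1}\delta_0$. The computed solution has value at most $\eta$ more than the minimum.

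**Part (ii).** Condition on the last $n$ samples and on $W^{(1)},\dots,W^{(n)}$. This fixes $\beta^0$. It also fixes all the $z^{(a)}$, because Step 2 does not use the labels. The variables $z_S^{(a)}\widetilde Y^{(a)}$ are then independent across $a$, with means $z_S^{(a)}(\langle\beta^\star,W^{(a)}\rangle+r^\star_a)$. They lie in $[-B,B]$, since the $2\times2$ minors of the moment matrix give $|z_S|\le1$. By Hoeffding's inequality, (6) holds except with probability $2p^t\delta_0$.

**Part (iii).** Let $\mathcal L(\beta)=\mathbb E[\log\cosh\langle\beta,W\rangle-Y\langle\beta,W\rangle]$. The loss is $2$-Lipschitz in $\langle\beta,W\rangle$ and vanishes at $0$. Apply symmetrization, the contraction inequality and the bounded differences inequality [32]. Except with probability $\delta_0$, the empirical loss in Step 1 is then within $O(\omega\eta)$ of $\mathcal L$, uniformly on $\|\beta\|_1\le\omega$. On that event, $\mathcal L(\beta^0)-\mathcal L(\beta^\star)\lesssim\omega\eta$.

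On the other hand, $(\log\cosh)''\ge e^{-2\omega}$ on $[-\omega,\omega]$, so

$$\mathcal L(\beta^0)-\mathcal L(\beta^\star)\ge\mathbb E[(\tanh u^\star-\mu)(u^0-u^\star)]+\tfrac12e^{-2\omega}\,\mathbb E(u^0-u^\star)^2 .$$

By (7), the first term on the right is at least $-4\omega\epsilon$. Hence $\mathbb E(u^0-u^\star)^2\lesssim\omega e^{2\omega}(\epsilon+\eta)$.

Now write

$$r^\star=\cosh^2u^0\,\Big[(\mu-\tanh u^\star)+\big(\tanh u^\star-\tanh u^0-(u^\star-u^0)\tanh'u^0\big)\Big].$$

Since $|\tanh''|\le1$, we get

$$\mathbb E|r^\star|\le e^{2\omega}\big(2\epsilon+\tfrac12\mathbb E(u^0-u^\star)^2\big)\lesssim K(\epsilon+\eta).$$

The first $n$ samples are independent of $\beta^0$. Therefore $\mathbb E_n|r_a^\star|\le\mathbb E|r^\star|+B\eta$, except with probability $\delta_0$.

The failure probabilities sum to at most $6p^{t+1}\delta_0\le\delta/p$. □

### B.2 A deterministic error bound

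**Lemma 4.** *Assume (i)–(iii) of Lemma 3, and put $\Delta=\widehat\beta-\beta^\star$. Then*

$$\max_{k\in[m]}|\Delta_k|\lesssim\frac K\kappa(\epsilon+\eta). \tag{9}$$

*Moreover, let $A\subseteq[m]$ satisfy $\Delta_A\ne0$, and put $R=\|\Delta_A\|_1/\|\Delta_A\|_2$. For every $\gamma\in(0,1]$,*

$$\|\Delta_A\|_2\lesssim\frac K{\kappa\gamma}\Big(\epsilon+\eta+\gamma^t(e/t)^{t/2}+\eta\gamma R+\eta(\gamma R)^t\Big). \tag{10}$$

*Proof.* For $z\in\mathcal M_t$ and a function $q$ on $\{\pm1\}^m$ of degree at most $t$, write $z[q]=\sum_S\hat q(S)z_S$. By the definition of $\mathcal M_t$, we have $z[g^2]\ge0$ whenever $\deg g\le t/2$. A univariate polynomial that is nonnegative on $\mathbb R$ is a sum of squares. Hence

$$z[f(\langle v,\cdot\rangle)]\ge0\quad\text{for all } v\in\mathbb R^m\text{ and all polynomials } f\ge0\text{ with }\deg f\le t. \tag{11}$$

**Comparing the two feasible points.** Put $D_a=r_a^\star-\widehat r_a$, so that $|D_a|\le2B$. By (ii), (iii) and the optimality of $\widehat r$,

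$$\mathbb E_n|D_a|\lesssim K(\epsilon+\eta).$$

Subtracting the constraints (6) for the two feasible points gives

$$\big|\mathbb E_n\,z_S^{(a)}\big(\langle\Delta,W^{(a)}\rangle-D_a\big)\big|\le2B\eta\qquad\text{for }1\le|S|\le t .$$

By (i) and $\|\Delta\|_1\le2\omega$, the average $\mathbb E_n\,z_S^{(a)}\langle\Delta,W^{(a)}\rangle$ is within $4\omega\eta$ of $\kappa\Delta_k$ if $S=\{k\}$, and within $4\omega\eta$ of $0$ if $|S|\ge2$. Multiply by $\hat q(S)$ and sum over $S$. For every $q$ of degree at most $t$ with $\hat q(\emptyset)=0$, we obtain

$$\kappa\Big|\sum_{k=1}^m\hat q(\{k\})\Delta_k\Big|\le\mathbb E_n\big[|D_a|\,|z^{(a)}[q]|\big]+(2B+4\omega)\,\eta\,\|\hat q\|_1 . \tag{12}$$

Taking $q(\zeta)=\zeta_k$ proves (9).

**A nearly bounded test function.** Let $v=\Delta_A/\|\Delta_A\|_2$, extended by zero outside $A$, and let $G(\zeta)=\langle v,\zeta\rangle$. For uniform $\zeta$ we have $\mathbb EG^2=1$ and $\mathbb EG^{2j}\le(2j-1)!!$. We apply (12) to

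$$q=\varphi(\gamma G),\qquad\varphi(x)=\sum_{j=0}^{t/2-1}\frac{(-1)^jx^{2j+1}}{(2j+1)!}.$$

The function $q$ is odd, so $\hat q(\emptyset)=0$. Also,

$$\|\hat q\|_1\le\sum_{j=1}^{t}\frac{(\gamma R)^j}{j!}\le2\big(\gamma R+(\gamma R)^t\big).$$

**Bounding the left side of (12).** Since $q$ depends only on $\zeta_A$,

$$\sum_k\hat q(\{k\})\Delta_k=\|\Delta_A\|_2\,\mathbb E[G\varphi(\gamma G)].$$

Using $(2j+1)!!/(2j+1)!=1/(2^jj!)$ and $\gamma\le1$, we find

$$\mathbb E[G\varphi(\gamma G)]\ge\gamma\Big(1-\sum_{j\ge1}\frac1{2^jj!}\Big)=\gamma(2-\sqrt e)\ge\frac\gamma3 .$$

**Bounding the right side of (12).** Taylor's theorem gives $|\varphi(x)-\sin x|\le x^t/t!$. Both polynomials $1+x^t/t!\pm\varphi(x)$ are therefore nonnegative on $\mathbb R$. By (11),

$$|z^{(a)}[q]|\le1+\frac{\gamma^t}{t!}z^{(a)}[G^t],\qquad z^{(a)}[G^t]\ge0 .$$

The case $k=0$ of (i) says that $|\mathbb E_nz_S^{(a)}|\le2\eta$ for $S\ne\emptyset$. The constant coefficient of $G^t$ is $\mathbb EG^t$, and the absolute values of all its coefficients sum to at most $R^t$. Hence

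$$\mathbb E_nz^{(a)}[G^t]\le(t-1)!!+2\eta R^t .$$

Since $(t-1)!!/t!=1/(2^{t/2}(t/2)!)\le(e/t)^{t/2}$, we conclude that

$$\mathbb E_n\big[|D_a|\,|z^{(a)}[q]|\big]\le\mathbb E_n|D_a|+2B\big(\gamma^t(e/t)^{t/2}+\eta(\gamma R)^t\big).$$

Substituting these bounds into (12) proves (10). □

### B.3 Proof of Theorem 2

We work on the event of Lemma 3. Suppose first that $\eta\le\epsilon$, and choose $\gamma=\min\{1,\sqrt{t/e}\;\epsilon^{1/t}\}$. Then $\gamma^t(e/t)^{t/2}\le\epsilon$ and $\epsilon/\gamma\le2\psi_t(\epsilon)$. Thus (10) becomes

$$\|\Delta_A\|_2\lesssim\frac K\kappa\big(\psi_t(\epsilon)+\eta R+\eta\gamma^{t-1}R^t\big). \tag{13}$$

**Part (a).** Take $A=[m]$. If $\|\Delta_A\|_2\le2\omega\epsilon$, the claim holds because $\kappa\le1$. Otherwise $R\le1/\epsilon$, since $\|\Delta\|_1\le2\omega$. As $\eta\le\epsilon^{t+1}$, each of the last two terms in (13) is then at most $\epsilon$.

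**Part (b).** Let $A$ be the union of the supports of $\check\beta$ and $\beta^\star_{[m]}$, so that $|A|\le2d$. The vector $\check\beta$ is a best $d$-sparse approximation of $\widehat\beta_A$. Hence $\|\check\beta-\beta^\star_{[m]}\|_2\le2\|\Delta_A\|_2$, and we may assume $\Delta_A\neq0$.

If $\eta>\epsilon$, then (9) gives $\|\Delta_A\|_2\lesssim(K/\kappa)\,\eta\sqrt d$. If $\eta\le\epsilon$, we use (13) with $R\le\sqrt{2d}$. Its last term satisfies

$$\eta\gamma^{t-1}R^t\le\frac\epsilon\gamma\,\eta\,(2td/e)^{t/2}\le\frac\epsilon\gamma\le2\psi_t(\epsilon).$$

This proves (b). □

### B.4 Proof of Theorem 3

Fix an interior node, and let $(W,Y)$ have the law induced by $\mathbb P_\epsilon$. By Theorem 1 and Lemma 1, $W_{[m]}$ has a $(\kappa_\omega/2)$-sign coupling.

To check (7), let $\phi=\operatorname{sign}(\mu-\tanh u^\star)$, which is a function of $W$. By (2), $\mathbb E_{\mathbb P^\star}[\phi\,(Y-\tanh u^\star)]=0$. Therefore

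$$\mathbb E_{\mathbb P_\epsilon}|\mu-\tanh u^\star|=\mathbb E_{\mathbb P_\epsilon}[\phi\,(Y-\tanh u^\star)]=\epsilon\,\mathbb E_Q[\phi\,(Y-\tanh u^\star)]\le2\epsilon .$$

By (4), the sample sizes in parts (a) and (b) give $\eta\le\epsilon^{t+1}$ and $\eta\le(td)^{-t/2}$, respectively. Also, $1/\kappa_\omega\lesssim\omega e^{2\omega}$ and $\eta\lesssim\sqrt{t\log(p/\delta)/n}$. Theorem 2 and a union bound over at most $p$ nodes complete the proof. □

## C Proof of Theorem 4

Put $c_0=1/(64e^3)$ and $s=\lfloor c_0t\epsilon^{-2/t}\rfloor$.

Suppose first that $s<t^2$. Then $\epsilon^{-1/t}\le\sqrt{t/c_0}$, so $\psi_t(\epsilon)\lesssim\epsilon$. Let $P_0$ be the uniform distribution, and let $P_1$ be the model with a single edge of weight $\epsilon$ at node $i$. Their total variation distance is at most $\epsilon/2$, so the measure $(1-\epsilon)\max\{P_0,P_1\}$ has mass at most one. The two models therefore have a common contaminated distribution. No algorithm has error below $\epsilon/2$ with probability $2/3$ on both, which proves the theorem in this case.

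From now on, $s\ge t^2$. Let $b=c_1\epsilon/t$ for a small universal constant $c_1\le1$, and define $u(w)=b\sum_{j=1}^sw_j$ on $\{\pm1\}^s$. Then

$$sb\le\tfrac16,\qquad b\sqrt s\gtrsim\psi_t(\epsilon). \tag{14}$$

Densities and $L^q$ norms below refer to the uniform measure. For real $\rho$, let $\mathsf T_\rho$ be the operator that multiplies $\hat g(S)$ by $\rho^{|S|}$. Equivalently,

$$\mathsf T_\rho g(w)=\mathbb E_v\Big[g(v)\prod_j(1+\rho v_jw_j)\Big],$$

where $v$ is uniform. We use three classical facts.

- **V. A. Markov's inequality** [30]. If a real polynomial of degree at most $t$ is bounded by $1$ on $[-1,1]$, its coefficient of $x^j$ has absolute value at most $t^j/j!$.
- **Hypercontractivity** [26, Theorem 9.22]. A function $q$ on the cube of degree at most $t$ satisfies $\|q\|_{L^2}\le e^t\|q\|_{L^1}$.
- **The Curie–Weiss law** [13]. Take $k$ spins with all couplings equal to $2/k$ and no field. As $k\to\infty$, their average converges in distribution to the uniform law on $\{\pm m_*\}$, where $m_*>0.9$ solves $m_*=\tanh(2m_*)$.

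### C.1 Matching moments

**Lemma 5.** *There exist a function $g:\{\pm1\}^s\to[\frac12,\frac32]$ of mean one and a law $Q$ on $\{\pm1\}^s\times\{\pm1\}$ with the following property. Let $f=\mathsf T_{1/4}g$, let $P$ have density $f(w)(1+y\tanh u(w))$, and let $D=(1-\epsilon)P+\epsilon Q$. Then*

$$\mathbb E_D[W^S]=0\ \text{ for }1\le|S|\le t,\qquad\mathbb E_D[YW^S]=0\ \text{ for }0\le|S|\le t .$$

*Proof.* Under $Q$, we will draw a bias $x\in[-1,1]$ from a law $\pi$. Given $x$, the variables $W_1,\dots,W_s,Y$ will be independent, and each $W_j$ will have mean $x$.

**Choosing $\pi$.** Let $1\le j\le t$. Markov's inequality and the Hahn–Banach theorem give a signed measure $\sigma_j$ on $[-1,1]$ of total variation at most $t^j/j!$ such that $\int x^k\,d\sigma_j=\mathbb I\{k=j\}$ for $0\le k\le t$. Put $M_j=\frac32b\sqrt s\,(j/s)^{j/2}$. Since $t\le\sqrt s$,

$$\sum_{j=1}^tM_j\frac{t^j}{j!}\le\frac32\,bt\sum_{j\ge1}\frac{j^{j/2}}{j!}\le\frac\epsilon2 .$$

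The last step holds for small $c_1$, because the series converges. Hence there is a symmetric probability measure $\pi$ on $[-1,1]$ with $\epsilon\pi\ge\sum_jM_j|\sigma_j|$.

**Choosing $g$.** Put $\ell_\emptyset=0$, and for $1\le|S|\le t$ put

$$\ell_S=-4^{|S|}\frac{\epsilon}{1-\epsilon}\int x^{|S|}\,d\pi .$$

There are at most $(es/t)^t$ such sets. Consider the functional $q\mapsto\sum_S\ell_S\hat q(S)$ on functions of degree at most $t$. By Cauchy–Schwarz and hypercontractivity, its norm with respect to $L^1$ is at most

$$2\epsilon\,(4e)^t(es/t)^{t/2}\le2(16e^3c_0)^{t/2}\le\tfrac12 .$$

The Hahn–Banach theorem gives $g_0$ with $\|g_0\|_\infty\le\frac12$ and $\hat g_0(S)=\ell_S$ for $|S|\le t$. The number $\ell_S$ depends only on $|S|$ and vanishes for odd $|S|$. By averaging, we may therefore take $g_0$ to be even and permutation invariant.

Set $g=1+g_0$. For $1\le|S|\le t$ we then have $(1-\epsilon)\hat f(S)+\epsilon\int x^{|S|}d\pi=0$. This is the first claim.

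**Choosing the labels of the outliers.** The number $a_j=\mathbb E_P[YW^S]$ depends only on $j=|S|$, and $a_0=0$ because $f$ is even. Since $\frac12\le f\le\frac32$, Parseval's identity gives

$$\binom sj a_j^2\le\|f\tanh u\|_{L^2}^2\le\tfrac94sb^2 .$$

Thus $|a_j|\le M_j$. The signed measure $\sigma=-\frac{1-\epsilon}\epsilon\sum_{j=1}^ta_j\sigma_j$ therefore satisfies $|\sigma|\le\pi$. We can set $\mathbb E_Q[Y\mid x]=\frac{d\sigma}{d\pi}(x)$. Then $\mathbb E_Q[YW^S]=-\frac{1-\epsilon}\epsilon a_{|S|}$ for $|S|\le t$, which is the second claim. □

### C.2 Realization by an Ising model

**Lemma 6.** *The law $P$ of Lemma 5 is a limit of $(w,y)$-marginals of Ising models of width at most $3$. In each of these models, the neighbors of $y$ are exactly $w_1,\dots,w_s$, each with coupling $b$.*

*Proof.* The density of $P$ equals $f(w)\operatorname{sech}(u(w))\,e^{yu(w)}$.

**A positive mixing density.** We first show that $\nu=\mathsf T_2(f\operatorname{sech}u)$ is positive. For $S\subseteq[s]$,

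$$\mathsf T_2(w^Sf)(w)=\mathbb E_v\Big[g(v)\prod_{j\in S}\big(2w_j+\tfrac14v_j\big)\prod_{j\notin S}\big(1+\tfrac12v_jw_j\big)\Big].$$

This has absolute value at most $\frac32\cdot3^{|S|}$. The norm $\|q\|_*=\sum_S3^{|S|}|\hat q(S)|$ is submultiplicative, and $\|u\|_*=3sb\le\frac12$ by (14). The Taylor coefficients of $\operatorname{sech}$ agree in absolute value with those of $\sec$, so

$$\|\operatorname{sech}u-1\|_*\le\sec\tfrac12-1<\tfrac16 .$$

Since $\mathsf T_2f=\mathsf T_{1/2}\,g\ge\frac12$, we get $\nu\ge\frac12-\frac32\cdot\frac16>0$.

Let $\tanh J=\frac12$. The identity $f\operatorname{sech}u=\mathsf T_{1/2}\nu$ now shows that $P$ is the $(w,y)$-marginal of the law proportional to $\nu(v)\exp(J\langle v,w\rangle+yu(w))$.

**Pairwise interactions.** Choose numbers $\beta_a$, for $a\in\{\pm1\}^s$, such that $1+e^{2\beta_a}$ is proportional to $\nu(a)$. Introduce a spin $\xi_a$ for each $a$, and put

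$$H_L=\sum_a(1+\xi_a)\big(\beta_a+L(\langle a,v\rangle-s)\big)+J\langle v,w\rangle+yu(w).$$

This is an Ising Hamiltonian, up to an additive constant. Summing $e^{H_L}$ over the spins $\xi_a$ produces the factor

$$\prod_a\big(1+e^{2\beta_a+2L(\langle a,v\rangle-s)}\big),$$

which tends to $1+e^{2\beta_v}$ as $L\to\infty$. Hence the $(w,y)$-marginal tends to $P$.

**Reducing the width.** Fix $L$. For each auxiliary spin $v_j$ or $\xi_a$, create a block of $k$ new spins with internal couplings $2/k$. In $H_L$, replace the auxiliary spin by the average of its block divided by $m_*$.

Under the internal couplings alone, the rescaled averages converge in distribution to independent uniform signs. The weight $e^{H_L}$ is a bounded continuous function of these averages. As $k\to\infty$, the $(w,y)$-marginal therefore converges to that of $H_L$.

A block spin has width at most $2+O_{L,s,\nu}(1/k)$. Each $w_j$ has width $J/m_*+b<1$, and $y$ has width $sb\le\frac16$. For large $k$, all widths are at most $3$. □

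### C.3 The query bound

Let $m=p-1\ge3s^2$, and let the target node $i$ be $y$. Place $w_1,\dots,w_s$ on a uniformly random $s$-subset $A$ of the other $m$ observed nodes. Make the remaining observed nodes independent and uniform under both $P$ and $Q$. Call the resulting contaminated law $D_A$, and let $D_0$ be the uniform law.

By Lemma 6, $D_A$ is within total variation distance $\tau/4$ of a valid input with $\theta^\star(i)=b\mathbf 1_A$. The expectation of any query under that input is within $\tau/2$ of its expectation under $D_A$.

Expand a query as $\phi=\sum_{S,\,l\in\{0,1\}}\hat\phi(S,l)\,w^Sy^l$. By Lemma 5 and Cauchy–Schwarz,

$$(\mathbb E_{D_A}\phi-\mathbb E_{D_0}\phi)^2\le2^{s+1}\sum_{l}\ \sum_{S\subseteq A,\ |S|>t}\hat\phi(S,l)^2 .$$

A fixed set $S$ with $|S|>t$ lies in $A$ with probability at most $(s/m)^{t+1}$. Parseval's identity and Chebyshev's inequality then give

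$$\Pr_A\big(|\mathbb E_{D_A}\phi-\mathbb E_{D_0}\phi|>\tau/2\big)\le2^{s+3}(s/m)^{t+1}\tau^{-2}.$$

Let the oracle answer $\mathbb E_{D_0}\phi$ whenever this is a valid answer. Compare the actual run of the algorithm with a run that uses the same internal randomness and always receives $\mathbb E_{D_0}\phi$. The second run is independent of $A$. The two runs agree except with probability $N2^{s+3}(s/m)^{t+1}\tau^{-2}$.

A fixed vector is at distance less than $b\sqrt s/2$ from $b\mathbf 1_A$ with probability at most $s^2/m\le\frac13$. Indeed, any two sets $A$ with this property intersect, and a random $A$ meets a fixed $s$-set with probability at most $s^2/m$.

By (14), we can choose $c$ so that $c\,\psi_t(\epsilon)<b\sqrt s/2$. Success with probability $2/3$ then requires

$$N2^{s+3}(s/m)^{t+1}\tau^{-2}\ge\tfrac13 .$$

Since $s$ depends only on $\epsilon$ and $t$, this gives $N/\tau^2\ge c_{\epsilon,t}\,p^{t+1}$. □
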